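# Oversmoothed kernel ridge regression on space-filling designs: Lower bounds, a sharp threshold, and comparison with Gaussian process regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process regression and kernel ridge regression share one predictor, and both tolerate a kernel that is too smooth when the design is quasi-uniform. We ask what remains true if the design only has a fill distance of optimal order, so that its points may cluster. The noise is Gaussian, and the kernel is any stationary kernel whose spectral density is comparable to $(1+\|\omega\|^2)^{-m}$. If the truth is a Matérn-type Gaussian process, the optimal rate survives. Suppose instead that the truth is deterministic with $s$ derivatives in $L_p$, where $2\le p<\infty$ and $d/p<s<m$. For $d\ge2$ and $m>3/2$, we prove that kernel ridge regression attains the minimax $L_2$ rate on all such designs if and only if $sp\ge 2m$. If moreover $sp<2m$ and $m>d/2+1$, the worst-case rate is exactly the one belonging to the smaller smoothness $m(s-d/p)/(m-d/2)$. The lower bounds hold even when an oracle selects the regularization parameter. They show that a theorem of Wang and Jing (2022), stated under the fill distance condition alone, needs a further assumption on the design.

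## 1 Introduction

Gaussian process regression is a standard way to recover a function from noisy evaluations in spatial statistics, computer experiments and machine learning. Its predictor is also the kernel ridge regression estimator. Since the smoothness of the truth is seldom known, it matters whether a kernel that is too smooth does any harm.

Wang and Jing (2022) studied this question for fixed designs. When the truth is a Gaussian process, they obtained the optimal rate with an oversmoothed Matérn kernel on quasi-uniform designs. When the truth is a deterministic Sobolev function, they stated the optimal rate under the weaker condition that the fill distance is $O(n^{-1/d})$. We call such designs *space-filling*. They have no large holes but may contain clusters, as happens when a grid is augmented by runs near points of interest.

In this work we determine how far the design conditions can be relaxed. The roles turn out to be reversed. Quasi-uniformity can be dropped for a Gaussian process, whereas dropping it for a Sobolev function can cost a power of $n$.

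Let the kernel generate the Sobolev space $H^m$, and let the truth have $s$ derivatives in $L_p$, with $2\le p<\infty$ and $d/p<s<m$. The relevant quantity is the *effective smoothness*

$$
s_*=\min\Big\{s,\ \frac{m\,(s-d/p)}{m-d/2}\Big\}. \tag{1}
$$

It is smaller than $s$ precisely when $sp<2m$, which is always the case for $p=2$. We prove that the squared error is $O(n^{-2s_*/(2s_*+d)})$ on every space-filling design. Our main result is a construction showing that this bound is attained when $d\ge2$ and $m>d/2+1$. For example, take $d=3$, the Matérn $5/2$ kernel, and a truth in $H^2$. The minimax rate is $n^{-4/7}$, while the worst-case rate of optimally tuned kernel ridge regression is $n^{-8/23}$. Table 1 collects the results.

| Truth | Restrictions | Squared error on the worst space-filling design |
|---|---|---|
| Gaussian process of order $m_0$ | $m>m_0-d/2$ | $n^{-(2m_0-d)/(2m_0)}$ (optimal) |
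| Deterministic, $sp\ge2m$ | none | $n^{-2s/(2s+d)}$ (optimal) |
| Deterministic, $sp<2m$ | $d\ge2$, $m>d/2+1$ | exactly $n^{-2s_*/(2s_*+d)}$ |
| Deterministic, $sp<2m$ | $d\ge2$, $m=d/2+1$ | the same, up to a power of $\log n$ |
| Deterministic, $sp<2m$ | $d\ge2$, $3/2<m<d/2+1$ | polynomially slower than $n^{-2s/(2s+d)}$ |

*Table 1: Rates with the best regularization parameter. Throughout, $m>d/2$.*

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 treats Gaussian process regression. Section 5 contains the main results and compares the two methods. Section 6 lists what remains open. All proofs are in the Appendix.

## 2 Related literature

### 2.1 Gaussian process modeling

Tuo and Wang (2020) bounded the error of kriging with a misspecified Matérn correlation function for noiseless data, and Wang and Jing (2022) did so for noisy data. In the oversmoothed case both bounds involve the separation radius. The lower bound of Wang and Jing assumes $m_0>d$ and a uniform bound on certain eigenfunctions. Average-case lower bounds for noisy data also have a long history in information-based complexity (Plaskota, 1996; Ritter, 2000). The lower bound in our Theorem 1 is of this classical kind, and we include it only to complete the comparison.

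### 2.2 Deterministic function reconstruction

**Kernel ridge regression.** Optimal rates with an oversmoothed kernel under random sampling are due to Steinwart et al. (2009), Fischer and Steinwart (2020) and Zhang et al. (2023), among others. The Sobolev versions of these results take a design density bounded above and below. Sanz-Alonso (2026) gives two-sided bounds for optimally tuned Matérn regression on quasi-uniform designs on the torus. None of these settings allows clusters.

**Covariate shift.** The fill distance condition is a fixed-design analogue of a bounded ratio of test density to training density. Under a bounded ratio, Ma et al. (2023) proved that unweighted kernel ridge regression is minimax optimal when the truth lies in the reproducing kernel Hilbert space. Outside that space, Gogolashvili et al. (2023) showed that the limit of the estimator can depend on the weights, and Liu and Guo (2025) proved upper bounds for importance-weighted methods. In our setting the unweighted estimator is consistent, and the question is its rate. We know of no earlier determination of that rate or of the threshold $sp=2m$.

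**Scattered data approximation.** Narcowich et al. (2006) bounded the interpolation error for rough functions in terms of the fill distance and a power of the mesh ratio. Wynne et al. (2021) extended such upper bounds to Gaussian process means with corrupted data.

Our proofs borrow three ideas. The instability of gradients on flat triangles is familiar from finite elements (Babuška and Aziz, 1976). Arrays of small obstacles of critical size come from homogenization (Cioranescu and Murat, 1982). Our upper bound adapts nonlinear wavelet approximation in the uniform norm (DeVore et al., 1992), using a weighted form of the wavelet leaders of Jaffard (2004).

## 3 Preliminaries

### 3.1 Problem settings

We observe $y_i=f(x_i)+\epsilon_i$ on a design $X=\{x_1,\dots,x_n\}$ of distinct points in $\Omega\subset\mathbb R^d$. Given a kernel $\Phi$, let $r(x)=(\Phi(x-x_i))_i$ and $R=(\Phi(x_i-x_j))_{ij}$. For $\lambda>0$ and $y\in\mathbb R^n$, put

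$$
S_\lambda y(x)=r(x)^T(R+n\lambda I_n)^{-1}y .
$$

Both methods predict by $\hat f_\lambda=S_\lambda Y$, where $Y=(y_1,\dots,y_n)^T$. For a function $u$, we write $S_\lambda u$ for $S_\lambda(u|_X)$.

Let $\|u\|_n^2=n^{-1}\sum_i u(x_i)^2$, and let $\|\cdot\|_\Phi$ be the norm of the reproducing kernel Hilbert space of $\Phi$ on $\mathbb R^d$. Then $S_\lambda y$ minimizes

$$
\|y-u\|_n^2+\lambda\|u\|_\Phi^2. \tag{2}
$$

Errors are measured in the norm $\|\cdot\|_\Omega$ of $L_2(\Omega)$.

### 3.2 Notation and conditions

The fill distance and the separation radius of $X$ are

$$
h_X=\sup_{x\in\Omega}\min_i\|x-x_i\|,\qquad q_X=\tfrac12\min_{i\ne j}\|x_i-x_j\|.
$$

Designs with bounded mesh ratio $h_X/q_X$ are called quasi-uniform. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $n$, $X$, $\lambda$ and $f$. All statements are for sufficiently large $n$. The following conditions are in force throughout, except that (C2) is used only when the truth is a Gaussian process.

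- **(C1)** $\Omega$ is the closure of a bounded connected open set with Lipschitz boundary.
- **(C2)** The true covariance function $\Psi$ has Fourier transform $\asymp(1+\|\omega\|^2)^{-m_0}$, with $m_0>d/2$.
- **(C3)** The imposed kernel $\Phi$ has Fourier transform $\asymp(1+\|\omega\|^2)^{-m}$, with $m>d/2$.
- **(C4)** $h_X\le An^{-1/d}$, where $A$ is a fixed constant, sufficiently large in terms of $\Omega$.
- **(C5)** The $\epsilon_i$ are independent $N(0,\sigma_\epsilon^2)$ variables, independent of the truth, with $\sigma_\epsilon>0$.

By (C3), $\|\cdot\|_\Phi$ is equivalent to the norm of $H^m=H^m(\mathbb R^d)$. We set $\nu=m-d/2$, which is the usual smoothness parameter when $\Phi$ is a Matérn kernel.

Let $B^s_p$ denote the Besov space $B^s_{p,p}(\mathbb R^d)$, and let $\mathcal F$ be its unit ball. Thus $B^s_2=H^s$, and $B_p^s$ is the Sobolev space $W^s_p$ for non-integer $s$. We always assume $2\le p<\infty$ and $d/p<s<m$, and we put

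$$
\theta=\max\{2/p-s/m,\ 0\}.
$$

With this notation, (1) reads $s_*=s-m\theta d/(2\nu)$. The classical minimax rate of the squared error over $\mathcal F$ is $n^{-2s/(2s+d)}$ (Stone, 1982; Donoho and Johnstone, 1998).

## 4 Rates of convergence for misspecified Gaussian process regression

We begin with the case in which clusters do no harm. The proof is in Appendix B.

**Theorem 1 (Gaussian process regression on space-filling designs).** *Let the truth be a centered stationary Gaussian process $Z$ with covariance function $\Psi$. If $m>m_0-d/2$ and $\lambda\asymp n^{-m/m_0}$, then on every design satisfying (C4),*

$$
\mathbb E\|Z-\hat f_\lambda\|_\Omega^2\lesssim n^{-(2m_0-d)/(2m_0)} .
$$

*No predictor on any fixed design of $n$ points has a mean squared error of smaller order.*

The theorem needs no separation radius, no Matérn form and no assumption on eigenfunctions. It also covers correlation functions that are undersmoothed by less than $d/2$.

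## 5 Kernel ridge regression and its relationship with Gaussian process regression

### 5.1 Rates of convergence for oversmoothed kernel ridge regression

The upper bound holds in every dimension. It is proved in Appendix C.

**Theorem 2 (Upper error bound).** *If $\lambda\asymp n^{-2m/(2s_*+d)}$, then on every design satisfying (C4),*

$$
\sup_{f\in\mathcal F}\mathbb E\|f-\hat f_\lambda\|_\Omega^2\lesssim n^{-2s_*/(2s_*+d)} .
$$

The next theorem is the main result. Its proof occupies Appendices D–F.

**Theorem 3 (Lower error bound).** *Suppose $d\ge2$, $m>3/2$ and $sp<2m$. Let*

$$
s_1=s-\frac{m\theta d}{2\max\{\nu,1\}},\qquad
\gamma_n=n^{-\frac{2s_1}{2s_1+d}}\times
\begin{cases}1,&\nu\ne1,\\ (\log n)^{-\frac{m\theta d}{2s_1+d}},&\nu=1.\end{cases}
$$

*There are designs $X_n$ satisfying (C4), functions $f_n\in\mathcal F$ and a constant $c>0$ such that, when the truth is $f_n$,*

$$
\mathbb P\Big(\inf_{\lambda>0}\|f_n-\hat f_\lambda\|_\Omega^2\ge c\gamma_n\Big)\to1 .
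$$

Here $0<s_1<s$, and $s_1=s_*$ when $\nu\ge1$. The condition $m>3/2$ is automatic for $d\ge3$. Since the infimum is inside the probability, the bound applies to every data-driven choice of $\lambda$.

To combine the two theorems, define

$$
\mathcal R_n=\sup_{X\text{ satisfying (C4)}}\ \inf_{\lambda>0}\ \sup_{f\in\mathcal F}\ \mathbb E\|f-\hat f_\lambda\|_\Omega^2 .
$$

**Corollary 1 (Threshold and exact rate).** *Suppose $d\ge2$ and $m>3/2$. Then $\mathcal R_n\lesssim n^{-2s/(2s+d)}$ if and only if $sp\ge2m$. If $sp<2m$ and $m>d/2+1$, then $\mathcal R_n\asymp n^{-2s_*/(2s_*+d)}$.*

Informally, the construction works as follows. Place heavy clusters at a few nearby points that are almost collinear, and give $f$ a small narrow bump at one of them. The clusters carry too much weight for the estimator to ignore the bump, and the bump is too narrow to be cheap in $H^m$. The cheapest fit is a steep slope across the line. That slope persists over the whole smoothing bandwidth $\lambda^{1/(2m)}$ and produces an error far larger than the bump. Repeating the configuration at many scales defeats all values of $\lambda$ at once.

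The loss also occurs for a single function that does not depend on $n$.

**Corollary 2 (A fixed Sobolev function).** *Suppose $d\ge2$, $m>3/2$ and $d/2<s<m$. There are designs $X_n$ satisfying (C4) and a number $\delta>0$ with the following property. For every deterministic sequence $\lambda_n>0$, there is an $f\in H^s(\Omega)$, lying in no $H^{s'}(\Omega)$ with $s'>s$, for which $\|f-\hat f_{\lambda_n}\|_\Omega$ is not $O_{\mathbb P}(n^{-s/(2s+d)+\delta})$.*

**Remark 1.** Corollary 2 contradicts the theorem on oversmoothed kernel ridge regression in Section 5.1.2 of Wang and Jing (2022), as stated under (C4). Its proof uses the inequality $\|u\|_n\lesssim h_X^s\|u\|_{H^s(\Omega)}+\|u\|_\Omega$, which holds for quasi-uniform designs but does not follow from (C4). If half of the points lie under a bump $u$ of height one and width $h_X$, the two sides have orders $1$ and $n^{-1/2}$. The counterexample does not affect their theorem for quasi-uniform designs.

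The same construction gives the exact cost of milder clustering. Let $\mathcal R_n(\rho)$ be defined like $\mathcal R_n$, with the extra constraint $h_X/q_X\le\rho$.

**Theorem 4 (Dependence on the mesh ratio).** *Suppose $sp<2m$ and the interval $(m-d/2,\,m-1/2)$ contains an integer. If $\rho_n\to\infty$ and $\rho_n\le n^{1/(2s+d)}$, then*

$$
\mathcal R_n(\rho_n)\asymp \rho_n^{\theta d^2/(2s+d)}\,n^{-2s/(2s+d)} .
$$

The condition on $m$ always holds for $d\ge4$. For $d=3$ it holds whenever $\nu$ is not an integer.

### 5.2 Relationship of the convergence rates

On quasi-uniform designs, a Gaussian process of order $m_0$ and a function in $H^{m_0-d/2}$ give the same rate with the same $\lambda$. This is the correspondence emphasized by Wang and Jing (2022). Theorems 1 and 3 show that it breaks down on space-filling designs, at least for $d\ge2$ and $m>3/2$.

The threshold explains why. A function in $H^s$ can concentrate its roughness on the clusters, while a stationary process spreads its roughness evenly. Because all Gaussian moments are comparable, the sample paths belong locally to $B^s_p$ for every $s<m_0-d/2$ and every finite $p$. They therefore lie on the safe side of $sp=2m$.

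**Remark 2.** The loss is caused by the estimator, not by a lack of information. A maximal $h_X$-separated subset of a space-filling design is quasi-uniform and has $\asymp n$ points. By Lemma 2 below with $\kappa=1$, kernel ridge regression on this subset attains $n^{-2s/(2s+d)}$. On the designs of Theorem 3, discarding observations thus improves the rate by a power of $n$.

## 6 Conclusions and discussion

A small fill distance protects against oversmoothing when the truth is a Gaussian process or when $sp\ge2m$. For $d\ge2$ and $m>3/2$ it does not protect against oversmoothing when $sp<2m$, and for $m>d/2+1$ the loss is given exactly by (1).

Some cases remain open. For $3/2<m<d/2+1$ our upper and lower exponents differ, and at $m=d/2+1$ a logarithmic gap remains. We prove no lower bound for $d=1$, or for $d=2$ with $m\le3/2$. The kernel is held fixed, so joint tuning of $\lambda$ and a scale parameter is not covered. Finally, our designs are adversarial, and we do not know how closely sequential design algorithms approach them.

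## Appendix A Auxiliary results

We use four standard facts.

**(F1)** The sampling inequality of Arcangéli et al. (2007, Theorem 4.1) gives, for small $h_X$,

$$
\|u\|_\Omega^2\lesssim h_X^d\sum_iu(x_i)^2+h_X^{2m}\|u\|_{H^m}^2.
$$

Under (C4), therefore, $\|u\|_\Omega^2\lesssim\|u\|_n^2+n^{-2m/d}\|u\|_\Phi^2$.

**(F2)** The Gagliardo–Nirenberg inequality (Brezis and Mironescu, 2019) gives

$$
\|u\|_{L_\infty(\Omega)}\lesssim\|u\|_\Omega^{1-d/(2m)}\|u\|_{H^m(\Omega)}^{d/(2m)}.
$$

**(F3)** Let $|u|_{m,Q}$ be the Sobolev–Slobodeckij seminorm of order $m$ on $Q$. Its square is superadditive over disjoint sets, and $|u|_{m,\mathbb R^d}\lesssim\|u\|_\Phi$. On a fixed cube, $\|u\|_{L_2(Q)}+|u|_{m,Q}$ is equivalent to the norm of $H^m(Q)$. On a cube of side $\delta$, some polynomial of degree less than $\lceil m\rceil$ is uniformly within $C\delta^\nu|u|_{m,Q}$ of $u$. The last statement follows from the Bramble–Hilbert lemma (Dupont and Scott, 1980), Sobolev embedding and scaling.

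**(F4)** For an integer $l>s$, we have $\|u\|_{B^s_p}\lesssim\|u\|_{L_p}^{1-s/l}\|u\|_{W^l_p}^{s/l}$, and likewise for $H^m=B^m_2$. In particular, suppose that $|\partial^\alpha u|\le C_\alpha a\delta^{-|\alpha|}$ for all $\alpha$, with $\delta\le1$, and that the support of $u$ has measure at most $V$. Then

$$
\|u\|_{B^s_p}\lesssim a\delta^{-s}V^{1/p},\qquad \|u\|_\Phi\lesssim a\delta^{-m}V^{1/2}.
$$

**Lemma 1.** *Let $n^{-2m/d}\le\lambda\le1$.*

*(a) For continuous $f$ and any $g\in H^m$,*

$$
\|f-S_\lambda f\|_\Omega^2\lesssim\|f-g\|_\Omega^2+\|f-g\|_n^2+\lambda\|g\|_\Phi^2 .
$$

*(b) There is a random variable $W$ with $\mathbb EW\lesssim n^{-1}\lambda^{-d/(2m)}$ and $\operatorname{Var}W\lesssim n^{-2}\lambda^{-d/(2m)}$ such that $\sup_{\lambda'\ge\lambda}\|S_{\lambda'}\epsilon\|_\Omega^2\lesssim W$.*

*Proof.* For (a), apply (F1) to $S_\lambda f-g$, and compare the values of (2) at $S_\lambda f$ and at $g$.

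For (b), let $H_\lambda=R(R+n\lambda I_n)^{-1}$, which decreases in $\lambda$. Direct computation gives

$$
\|S_\lambda y\|_n^2+\lambda\|S_\lambda y\|_\Phi^2=y^TH_\lambda y/n .
$$

By (F1), the bound on the supremum holds with $W=\epsilon^TH_\lambda\epsilon/n$. Now let $y$ be the $i$th coordinate vector and $u=S_\lambda y$, so that $u(x_i)=(H_\lambda)_{ii}$. By (F2), Young's inequality and (F1),

$$
(H_\lambda)_{ii}^2\lesssim\lambda^{-d/(2m)}\big(\|u\|_\Omega^2+\lambda\|u\|_\Phi^2\big)\lesssim\lambda^{-d/(2m)}(H_\lambda)_{ii}/n .
$$

Hence $\operatorname{tr}H_\lambda^2\le\operatorname{tr}H_\lambda\lesssim\lambda^{-d/(2m)}$, which gives both moment bounds. ∎

## Appendix B Proof of Theorem 1

Put $b=\lambda^{1/(2m)}\asymp n^{-1/(2m_0)}$. Let $Z_b$ be the part of the spectral representation of $Z$ with $\|\omega\|\le1/b$. By (C2), $\mathbb E(Z-Z_b)(x)^2\lesssim b^{2m_0-d}$ at every $x$, and in particular at every design point.

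Take $\zeta\in C_c^\infty(\mathbb R^d)$ equal to one on $\Omega$, and let $g=\zeta Z_b$. Since $\|\zeta e^{i\omega^T\cdot}\|_{H^m}^2\lesssim(1+\|\omega\|^2)^m$ and $m>m_0-d/2$,

$$
\lambda\,\mathbb E\|g\|_\Phi^2\lesssim b^{2m}\int_{\|\omega\|\le1/b}(1+\|\omega\|^2)^{m-m_0}d\omega\lesssim b^{2m_0-d}.
$$

Lemma 1 bounds the mean squared error by a multiple of $b^{2m_0-d}+(nb^d)^{-1}$, which is the stated rate.

For the lower bound, let $Z=\sum_j\xi_j\varphi_j$ be the Karhunen–Loève expansion on $\Omega$. The variances of the $\xi_j$ satisfy $\mu_j\asymp j^{-2m_0/d}$ (Tuo and Wang, 2020; Wang and Jing, 2022).

If $u$ lies in the span of $\varphi_1,\dots,\varphi_N$, then $\|u\|_{H^{m_0}(\Omega)}^2\lesssim\mu_N^{-1}\|u\|_\Omega^2$. Thus (F2) with $m_0$ in place of $m$ gives $u(x)^2\lesssim N\|u\|_\Omega^2$. Equivalently, $\sum_{j\le N}\varphi_j(x)^2\lesssim N$ on $\Omega$.

Given the data and all other coefficients, $\xi_j$ has conditional precision $\mu_j^{-1}+\sigma_\epsilon^{-2}\sum_i\varphi_j(x_i)^2$. By the Cauchy–Schwarz inequality, every predictor therefore has mean squared error at least

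$$
\sum_{j\le N}\Big(\mu_j^{-1}+\sigma_\epsilon^{-2}\sum_i\varphi_j(x_i)^2\Big)^{-1}\gtrsim\frac{N}{N^{2m_0/d}+n}.
$$

Take $N=\lceil n^{d/(2m_0)}\rceil$. ∎

## Appendix C Proof of Theorem 2

We prove a more general bound on the bias.

**Lemma 2.** *Let $n^{-2m/d}\le\lambda\le1$, $\kappa\ge1$ and $\delta=(\lambda/\kappa)^{1/(2m)}$. If $sp<2m$, assume that each ball of radius $\delta$ contains $\lesssim n\kappa\delta^d$ design points. Then $\|f-S_\lambda f\|_\Omega^2\lesssim\lambda^{s/m}\kappa^\theta$ for all $f\in\mathcal F$.*

*Proof.* Expand $f=\sum_Ic_I\psi_I$ in sufficiently smooth, compactly supported wavelets normalized in $L_\infty$. Write $|I|\ge0$ for the level of $I$, with the scaling functions at level zero. We have (Meyer, 1992)

$$
\|f\|_{B^s_p}^p\asymp\sum_I2^{|I|(sp-d)}|c_I|^p,\qquad\Big\|\sum_Ic'_I\psi_I\Big\|_{\Phi}^2\asymp\sum_I2^{2\nu|I|}|c'_I|^2 .
$$

Discard the wavelets whose supports miss $\Omega$. This leaves $O(2^{jd})$ wavelets at level $j$. Fix $0<\varepsilon<s-d/p$ and define

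$$
\tilde c_I=\sup\big\{2^{\varepsilon(|I'|-|I|)}|c_{I'}|:\ |I'|\ge|I|,\ \operatorname{supp}\psi_{I'}\cap\operatorname{supp}\psi_I\neq\emptyset\big\}.
$$

Each support meets $O(1)$ supports at its own level and at each coarser level. Bounding the supremum by a sum and using $\varepsilon p<sp-d$, we obtain $\sum_I2^{|I|(sp-d)}\tilde c_I^{\,p}\lesssim1$.

Given $t>0$, call $I$ *small* if $\tilde c_I\le t$, and *large* otherwise. For $x\in\Omega$, let $I_0$ be a small index of least level whose support contains $x$, if there is one. Every small $I$ whose support contains $x$ then has $|c_I|\le t2^{-\varepsilon(|I|-|I_0|)}$. Consequently

$$
\sum_{I\text{ small}}|c_I\psi_I(x)|\lesssim t. \tag{3}
$$

For large $I$ we have $c_I^2\le t^{2-p}\tilde c_I^{\,p}$. Hence, for any set $\mathcal J$ of levels,

$$
\sum_{I\text{ large},\,|I|\in\mathcal J}2^{2\nu|I|}c_I^2\lesssim t^{2-p}\sup_{j\in\mathcal J}2^{j(2m-sp)}. \tag{4}
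$$

**Case 1: $sp\ge2m$.** Put $b=\lambda^{1/(2m)}$ and $t=b^s$. Let $g$ consist of all terms with $2^{-|I|}\ge b$ and the large terms at finer levels. By (3), $|f-g|\lesssim t$ on $\Omega$.

By Hölder's inequality, level $j$ contributes $\lesssim2^{2j(m-s)}$ to $\|g\|_\Phi^2$, so the coarse levels contribute $\lesssim b^{2s-2m}$. By (4), the fine levels contribute $\lesssim t^{2-p}b^{sp-2m}=b^{2s-2m}$. Lemma 1(a) gives the claim.

**Case 2: $sp<2m$.** Put $t=\kappa^{1/p}\delta^s$, so that $t^2=\lambda^{s/m}\kappa^\theta$. Let $g$ consist of the large terms with $2^{-|I|}\ge\delta$. By (4), $\lambda\|g\|_\Phi^2\lesssim\lambda t^{2-p}\delta^{sp-2m}=t^2$. The other terms at these levels are controlled by (3).

Let $P$ be either the empirical measure of $X$ or Lebesgue measure on $\Omega$. If $2^{-j}<\delta$, each support at level $j$ has $P$-measure $\lesssim\kappa\delta^d$. These supports have bounded overlap and $p\ge2$, so

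$$
\Big\|\sum_{|I|=j}c_I\psi_I\Big\|_{L_2(P)}\lesssim\Big\|\sum_{|I|=j}c_I\psi_I\Big\|_{L_p(P)}\lesssim(\kappa\delta^d)^{1/p}2^{-j(s-d/p)} .
$$

The sum over these $j$ is $\lesssim t$. Lemma 1(a) again gives the claim. ∎

To prove Theorem 2, take $\kappa=\lambda^{-d/(2\nu)}$. Then $\kappa\delta^d=1$, so the assumption of Lemma 2 holds for every design. The squared bias is $\lesssim\lambda^{s_*/m}$, and the variance is $\lesssim n^{-1}\lambda^{-d/(2m)}$ by Lemma 1(b). The stated $\lambda$ balances the two. ∎

## Appendix D A local configuration

In Appendices D–F, $d\ge2$ and $k$ is an integer with $1\le k<m-1/2$. Theorem 3 needs only $k=1$. A large constant $K\ge16$ will be fixed in Appendix E. Until then, the constants in $\lesssim$ and $\asymp$ do not depend on $K$. Dependence on $K$ is shown by $\lesssim_K$ and $C_K$.

Let $\square=(-3,3)^d$. Take $\chi\in C_c^\infty(\square)$ with $0\le\chi\le1$ and $\chi=1$ on $[-2,2]^d$. Put $G(x)=\chi(x)x_d^k/k!$, where $x_d$ is the last coordinate. For $0<w<1/e$, define

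$$
\Gamma(w)=\begin{cases}1,&k<\nu,\\ \log(1/w),&k=\nu,\\ w^{2\nu-2k},&k>\nu,\end{cases}
\qquad N_1=\big\lceil(K\Gamma(w))^{1/(d-1)}\big\rceil,\qquad N=N_1^{d-1},
$$

and define $\eta=\eta(w)$ by

$$
K\eta^{2\nu}=Nw^{2k}. \tag{5}
$$

Then $\eta^{2\nu}\asymp\Gamma(w)w^{2k}$ and $\eta\ge w$. For fixed $K$, we have $\eta N_1\to0$ as $w\to0$. This is clear if $k\le\nu$, and otherwise $(\eta N_1)^{d-1}\asymp Kw^{2m-1-2k}$.

Let $e_1,\dots,e_d$ be the coordinate vectors, $\bar m=\lceil m\rceil$ and $\delta_l=(\bar m+1)^l\eta e_1$. Define a grid, a stencil and a box of shifts by

$$
\begin{aligned}
\Xi&=\{0,1/N_1,\dots,(N_1-1)/N_1\}^{d-1}\times\{0\},\\
T&=\{z+lwe_d+i\delta_l:\ z\in\Xi,\ 0\le l\le k,\ 1\le i\le\bar m\},\\
U&=[0,\eta/4]^{d-1}\times[0,w/\sqrt K].
\end{aligned}
$$

Finally, for $v\in U$, put

$$
F(x)=\sum_{t\in T}G(t)\,\chi\big(8(x-t)/\eta\big),\qquad [u]_v^2=\eta^{-2\nu}\sum_{t\in T}u(t+v)^2 .
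$$

The narrow bumps of $F$ imitate the wide function $G$ on $T+U$. The next lemma says that a function which fits $F$ there, and is not too rough, must be far from $F$ in $L_2$.

**Lemma 3.** *For every sufficiently large $K$ there is $w_0=w_0(K)\in(0,1/e)$ such that the following hold for $w\le w_0$ and $v\in U$.*

*(i) We have $\eta\le1$ and $T+U\subset[-2,2]^d$, and the points of $T$ are at least $\eta$ apart in the maximum norm. The support of $F$ lies in $\square$ and has measure $\lesssim N\eta^d$, and $|\partial^\alpha F|\le C_\alpha w^k\eta^{-|\alpha|}$.*

*(ii) $[F]_v^2\lesssim K$ and $[F-G]_v^2\lesssim1$.*

*(iii) For all $u\in H^m(\square)$,*

$$
1\le C_K\|u-F\|_{L_2(\square)}^2+CK^{-1}\big(|u|_{m,\square}^2+[u-F]_v^2\big).
$$

*Proof.* Let $Q_z$ be the cube with center $z\in\Xi$ and half-side $(\bar m+1)^{k+1}\eta$. It contains the points $z+v+lwe_d+i\delta_l$ for $0\le l\le k$ and $0\le i\le\bar m$. Since $\eta N_1\to0$, for small $w$ these cubes lie in $[-2,2]^d$ and are at least $\eta$ apart in the maximum norm. The integers $i(\bar m+1)^l$ with $1\le i\le\bar m$ are distinct, so $T$ is $\eta$-separated. The bumps in $F$ therefore have disjoint supports. As $|G(t)|\lesssim w^k$ on $T$, part (i) follows.

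For $t\in T$ we have $F(t+v)=G(t)$ and $|G(t+v)-G(t)|\lesssim w^k/\sqrt K$. Since $T$ has $\asymp N$ points, (5) gives (ii).

For (iii), let $\Delta_\delta$ be the forward difference with step $\delta$, and put

$$
\ell_0(u)=\frac1{Nw^k}\sum_{z\in\Xi}\Delta^k_{we_d}u(z+v).
$$

In this sum, replace each value $u(x)$ at $x=z+v+lwe_d$ by

$$
u(x)-(-1)^{\bar m}\Delta_{\delta_l}^{\bar m}u(x)=\sum_{i=1}^{\bar m}(-1)^{i+1}\binom{\bar m}{i}u(x+i\delta_l),
$$

and call the resulting functional $\ell$. It involves only values on $T+v$.

On $[-2,2]^d$ the function $G$ does not depend on $x_1$, because $d\geq2$. Thus $\ell(G)=\ell_0(G)=1$. The Cauchy–Schwarz inequality and (5) give

$$
\ell(u)^2\lesssim\frac1{Nw^{2k}}\sum_{t\in T}u(t+v)^2=K^{-1}[u]_v^2 . \tag{6}
$$

By (F3), each inserted difference is $\lesssim\eta^\nu|u|_{m,Q_z}$ in absolute value. Hence

$$
|\ell(u)-\ell_0(u)|^2\lesssim\frac{\eta^{2\nu}}{Nw^{2k}}\sum_{z\in\Xi}|u|_{m,Q_z}^2\le K^{-1}|u|_{m,\square}^2 . \tag{7}
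$$

We estimate $\ell_0(u)=\ell_0(\chi u)$ by Fourier inversion. The symbol $\sigma(\omega)=\ell_0(e^{i\omega^T\cdot})$ satisfies

$$
|\sigma(\omega)|\le|\mathcal D(\omega)|\min\{\|\omega\|,2/w\}^k,\qquad\mathcal D(\omega)=N^{-1}\sum_{z\in\Xi}e^{i\omega^Tz}.
$$

The function $\mathcal D$ depends only on the first $d-1$ coordinates and has period $2\pi N_1$ in each. The integral of $|\mathcal D|^2$ over one period cell is $(2\pi)^{d-1}$. Its integral over a $(d-1)$-dimensional ball of radius $2\Lambda$ is therefore $\lesssim1+\Lambda^{d-1}/N$. For $\Lambda\ge1$ it follows that

$$
\int_{\Lambda\le\|\omega\|\le2\Lambda}|\sigma(\omega)|^2\|\omega\|^{-2m}d\omega\lesssim\Lambda^{1+2k-2m}+N^{-1}\Lambda^{-2\nu}\min\{\Lambda,1/w\}^{2k}.
$$

Let $\Lambda_0=K^{1/(2m-2k-1)}$ and sum over $\Lambda=2^j\Lambda_0$, $j\ge0$. The total is $\lesssim K^{-1}+\Gamma(w)/N\lesssim K^{-1}$. On $\|\omega\|\le\Lambda_0$ we have $|\sigma|\le\Lambda_0^k$. The Cauchy–Schwarz inequality on these two regions, with (F3) and (7), gives

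$$
\ell(u)^2\le C_K\|u\|_{L_2(\square)}^2+CK^{-1}|u|_{m,\square}^2 . \tag{8}
$$

Now write $1=\ell(G-F)+\ell(F-u)+\ell(u)$. By (6), (ii) and (8),

$$
1\le CK^{-1}+C_K\|F\|_{L_2(\square)}^2+C_K\|u-F\|_{L_2(\square)}^2+CK^{-1}\big(|u|_{m,\square}^2+[u-F]_v^2\big).
$$

The first term is at most $1/4$ for large $K$. By (i) and (5), $\|F\|_{L_2(\square)}^2\lesssim K\eta^{2m}$, so the second term is at most $1/4$ for small $w$. This proves (iii). ∎

## Appendix E Construction of the design and the function

Fix two disjoint closed cubes $Q_1,Q_2$ in the interior of $\Omega$.

**Proposition 1.** *Suppose $sp<2m$. There are constants $K$ and $c_0>0$ with the following property. Let $w\le c_0$ and $n^{-1}\le b^d\le c_0w^{2k}$, and put $E=b^{2s}\eta(w)^{-2m\theta}$. Then there are a design $X$ satisfying (C4) and a function $f\in\mathcal F$ such that*

$$
\|f-S_\lambda f\|_\Omega^2\gtrsim_K E\quad\text{for all }\lambda\ge b^{2m}.
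$$

*Moreover $q_X\gtrsim_K n^{-1/d}w^{2m/d}$, and the design points in $Q_2$ are $\gtrsim n^{-1/d}$ apart.*

*Proof.* Fix $\tau>0$ so small that

$$
\tau<s(1-\vartheta),\qquad\text{where }\ \vartheta=\frac{(d+\tau)m\theta}{2\nu s}. \tag{9}
$$

This is possible because $s(1-\vartheta)\to s_*>0$ as $\tau\to0$. The remaining constants are chosen in the order $K$, $w_0$, $c_1$, $c_0$, with $c_0\le\min\{c_1,w_0\}$.

**Step 1: The scales.** Define $b_j=2^jb$ and $w_j^{2k}=2^{j(d+\tau)}w^{2k}$ for $0\le j\le J$, where $J$ is the last index with $w_J\le w_0$. By decreasing $c_0$ we can make $J$ as large as we wish. Let $\eta_j,T_j,U_j,F_j$ be the objects of Appendix D for $w_j$. Since $N$ is nonincreasing in $w$, (5) gives

$$
(\eta_j/\eta_0)^{m\theta}\le2^{j\vartheta s}. \tag{10}
$$

Put $L=\lfloor c_1w^{2k}/b^d\rfloor\ge1$ and $V_j=Lb_j^d$, so that

$$
V_j\asymp c_12^{-\tau j}w_j^{2k}. \tag{11}
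$$

For each $j$, place in $Q_1$ a family of $L$ cubes $c+b_j\square$, called the cells of level $j$, with all cells of all levels disjoint. This can be done for small $c_1$. Indeed, the sides are dyadically related and the total volume is $\lesssim c_1$, so the cells fit into a dyadic grid when placed in order of decreasing size. We may also assume $b_J\le1$.

**Step 2: The design.** Let $M_j=\lceil nb_j^d\eta_j^{-2\nu}\rceil\le2nb_j^d\eta_j^{-2\nu}$. The box $U_j$ contains at least $M_j$ points of the cubic lattice through the origin with spacing $(\operatorname{vol}U_j/M_j)^{1/d}$. Select $M_j$ of them. In every cell $c+b_j\square$, put a design point at $c+b_j(t+v)$ for each $t\in T_j$ and each selected $v$. We call these the *cluster points*.

By (5) and (11), their total number is

$$
\lesssim\sum_jnKV_jw_j^{-2k}\lesssim nKc_1,
$$

which is at most $n/2$ for small $c_1$. Since $\eta_j\ge w_j\ge w$, their mutual distances are at least

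$$
\min_j b_j(\operatorname{vol}U_j/M_j)^{1/d}\gtrsim_K\min_jn^{-1/d}(\eta_j^{2m-1}w_j)^{1/d}\ge n^{-1/d}w^{2m/d}.
$$

Complete the design to $n$ points by repeatedly adding a point of $\Omega$ farthest from those already present. Each added point is at distance at least $h_X$ from all earlier points. At least $n/2$ points are added, so a packing argument gives $h_X\le A_0n^{-1/d}$, with $A_0$ depending only on $\Omega$. A covering argument gives $h_X\gtrsim n^{-1/d}$. This proves all assertions about $X$. It also shows that a cell of level $j$ contains $\lesssim nb_j^d$ added points.

**Step 3: The function.** Put $E_j=2^{\tau j}E$ and $a_j=(E_j/V_j)^{1/2}$. With $c$ running over the centers of the cells of level $j$, define

$$
f^{(j)}(x)=a_j\sum_cF_j\Big(\frac{x-c}{b_j}\Big),\qquad g^{(j)}(x)=a_j\sum_cG\Big(\frac{x-c}{b_j}\Big).
$$

Use Lemma 3(ii) at the cluster points and the bound $|F_j|+|G|\lesssim1$ at the added points. This gives

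$$
\|f^{(j)}\|_n^2\lesssim KE_j,\qquad\|f^{(j)}-g^{(j)}\|_n^2\lesssim E_j. \tag{12}
$$

Fact (F4) applies to $f^{(j)}$ with amplitude $a_jw_j^k$, scale $b_j\eta_j$, and support of measure $\lesssim KV_jw_j^{-2k}\eta_j^{2m}$. It applies to $g^{(j)}$ with amplitude $a_j$, scale $b_j$, and support of measure $\lesssim V_j$. Hence

$$
\|f^{(j)}\|_\Phi^2\lesssim KE_jb_j^{-2m},\qquad\|g^{(j)}\|_\Phi^2\lesssim E_jb_j^{-2m}. \tag{13}
$$

The constants in (12) and (13) do not depend on $K$, $c_1$ or $c_0$.

By (11), $a_jw_j^k\lesssim_K2^{\tau j}E^{1/2}$. Since $2m/p-s=m\theta$, (F4) and (10) also give

$$
\|f^{(j)}\|_{B^s_p}\lesssim_K2^{\tau j}E^{1/2}b_j^{-s}\eta_j^{m\theta}\le2^{j(\tau-s(1-\vartheta))},
$$

which is summable by (9).

We add one oscillating term, which will rule out large $\lambda$. Put $\beta=E^{1/(2s)}=b\eta_0^{-m\theta/s}$. As $\eta_J\ge w_J\gtrsim_K1$, (10) implies

$$
\beta\lesssim_K2^{-J(1-\vartheta)}b_J. \tag{14}
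$$

In particular $\beta$ is small when $c_0$ is small. Fix a nonzero smooth $\zeta$ supported in $Q_2$, let $\phi(x)=\zeta(x)\cos(x_1/\beta)$, and set

$$
f=E^{1/2}\phi+\sum_{j=0}^Jf^{(j)}.
$$

By (F4), $\|E^{1/2}\phi\|_{B^s_p}\lesssim1$, so $\|f\|_{B^s_p}\lesssim_K1$. Since $S_\lambda$ is linear, it suffices to prove the lower bound for this $f$ and then rescale. Write $g=S_\lambda f$.

**Step 4: The range $b^{2m}\le\lambda\le b_J^{2m}$.** Choose $j\le J$ with $b_j^{2m}\le\lambda\le(2b_j)^{2m}$. Define

$$
\mathcal C(y)=\min_{u\in H^m}\big(\|y-u\|_n^2+\lambda\|u\|_\Phi^2\big)^{1/2},
$$

which is subadditive in $y$. For $y=f^{(i)}$, try the three candidates $u=0$, $u=g^{(i)}$ and $u=f^{(i)}$. With $t=2^{2m(j-i)}$ and $a=\tau/(4m)<1/4$, we have $E_i=E_jt^{-2a}$. Thus (12) and (13) give

$$
\mathcal C(f^{(i)})^2\lesssim E_j\,t^{-2a}\min\{K,\,1+t,\,Kt\}\lesssim K^{1-a}E_j\times\begin{cases}t^{-a},&t\ge1,\\ t^{1-3a},&t<1.\end{cases}
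$$

The square roots of the last factors are summable over $i$. Also $\mathcal C(E^{1/2}\phi)^2\le E\|\phi\|_n^2\lesssim E_j$. Therefore

$$
\|f-g\|_n^2+\lambda\|g\|_\Phi^2=\mathcal C(f)^2\lesssim K^{1-a}E_j. \tag{15}
$$

On each cell of level $j$ we have $f=f^{(j)}$. Apply Lemma 3(iii) to $u(x)=g(c+b_jx)/a_j$ and average over the $M_j$ selected shifts. Multiply by $a_j^2b_j^d$ and sum over the $L$ cells. Using (F3) and $b_j^d\eta_j^{-2\nu}/M_j\le1/n$, we obtain

$$
E_j\le C_K\|f-g\|_\Omega^2+CK^{-1}\big(b_j^{2m}\|g\|_\Phi^2+\|f-g\|_n^2\big).
$$

By (15), the last term is at most $C'K^{-a}E_j$, where $C'$ does not depend on $K$, $c_1$ or $c_0$. We fix $K$ so large that Lemma 3 applies and $C'K^{-a}\le1/2$. Then $\|f-g\|_\Omega^2\gtrsim_KE_j\ge E$.

**Step 5: The range $\lambda\ge b_J^{2m}$.** Comparing $g$ with zero in (2) and using (12) gives $\lambda\|g\|_\Phi^2\le\|f\|_n^2\lesssim KE_J$. The Fourier transform of $\zeta$ decays rapidly, so $\|\phi\|_{H^{-m}}\lesssim\beta^m$. By (14),

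$$
\Big(\int g\phi\Big)^2\lesssim_K(\beta/b_J)^{2m}E_J\lesssim_K2^{J(\tau-2m(1-\vartheta))}E .
$$

The exponent is negative by (9). The right side is therefore an arbitrarily small multiple of $E$ when $c_0$ is small.

On the other hand, $\int f\phi=E^{1/2}\|\phi\|_\Omega^2$, and $\|\phi\|_\Omega\asymp1$ for small $\beta$. Hence $\int(f-g)\phi\gtrsim E^{1/2}$, and so $\|f-g\|_\Omega^2\gtrsim E$. ∎

## Appendix F Proofs of Theorems 3 and 4 and Corollary 2

From now on $K$ is fixed and absorbed into the constants. It remains to account for the noise.

**Lemma 4.** *Let $w=w_n$ and $b=b_n$ satisfy the assumptions of Proposition 1. Suppose also that $b\le n^{-c'}$ for some $c'>0$ and that $E\gtrsim(nb^d)^{-1}$. Then, for the design and function of that proposition and some $c>0$,*

$$
\mathbb P\Big(\inf_{\lambda>0}\|f-\hat f_\lambda\|_\Omega^2\ge c\,(nb^d)^{-1}\Big)\to1 .
$$

*Proof.* Put $\lambda_1=(Db)^{2m}$, where $D\ge1$ is a constant.

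**Case 1: $\lambda\ge\lambda_1$.** By Lemma 1(b) and Chebyshev's inequality, with probability tending to one,

$$
\sup_{\lambda\ge\lambda_1}\|S_\lambda\epsilon\|_\Omega^2\le CD^{-d}(nb^d)^{-1}.
$$

Fix $D$ so large that this is at most a quarter of the lower bound in Proposition 1. The triangle inequality settles this range.

**Case 2: $\lambda\le\lambda_1$.** Let $D'\ge D$ be another constant. Let $\mathcal V$ be spanned by $N'\asymp(D'b)^{-d}$ translates of $\chi(\cdot/(D'b))$ with disjoint supports in $Q_2$. For $u\in\mathcal V$, the interpolation inequality in (F4) gives $\|u\|_\Phi\lesssim(D'b)^{-m}\|u\|_\Omega$. The separation of the points in $Q_2$ gives $\|u\|_n\lesssim\|u\|_\Omega$.

Comparing $S_\lambda u$ with $u$ in (2) shows that $\|S_\lambda u-u\|_n^2\le\lambda_1\|u\|_\Phi^2$ and $\|S_\lambda u\|_\Phi\le\|u\|_\Phi$. By (F1), $\|S_\lambda u-u\|_\Omega\lesssim(D/D')^m\|u\|_\Omega$. We can thus fix $D'$ so that

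$$
\|S_\lambda u\|_\Omega\ge\tfrac12\|u\|_\Omega\gtrsim\|u\|_n\qquad(u\in\mathcal V,\ \lambda\le\lambda_1). \tag{16}
$$

In particular $\mathcal V|_X$ is a subspace of $\mathbb R^n$ of dimension $N'$.

Fix $\lambda\le\lambda_1$ and condition on the component of $\epsilon$ orthogonal to $\mathcal V|_X$. By (16), the event $\|f-\hat f_\lambda\|_\Omega\le2c_2(N'/n)^{1/2}$ confines the other component to a Euclidean ball of radius $Cc_2\sqrt{N'}$. Bounding the Gaussian density by its maximum shows that this ball has probability at most $(C'c_2)^{N'}$. For small $c_2$ we conclude that

$$
\mathbb P\big(\|f-\hat f_\lambda\|_\Omega\le2c_2(N'/n)^{1/2}\big)\le e^{-N'}. \tag{17}
$$

This bound holds for any truth $f$.

We now make it uniform in $\lambda$. By Wendland (2004, Theorem 12.3) and (C3), $\lambda_{\min}(R)\gtrsim q_X^{2\nu}$. Since $w^{2k}\gtrsim1/n$, Proposition 1 bounds $q_X$ below by a fixed power of $1/n$. Moreover,

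$$
\|\partial_\lambda\hat f_\lambda\|_\Omega\lesssim\|\partial_\lambda\hat f_\lambda\|_\Phi\le n\,\lambda_{\min}(R)^{-3/2}\|Y\|,
$$

and $\|Y\|\le n$ with probability tending to one. On that event, $\lambda\mapsto\hat f_\lambda$ is Lipschitz in $L_2(\Omega)$, with a constant polynomial in $n$. A deterministic grid of polynomially many values in $(0,\lambda_1]$ therefore approximates every $\hat f_\lambda$ in this range to within $c_2(N'/n)^{1/2}$. As $N'\gtrsim n^{c'd}$, a union bound with (17) finishes the proof. ∎

**Proof of Theorem 3.** Take $k=1$, which is allowed because $m>3/2$. Let

$$
b^{2s_1+d}=\begin{cases}n^{-1},&\nu\ne1,\\ n^{-1}(\log n)^{m\theta},&\nu=1,\end{cases}\qquad w^2=b^d/c_0 .
$$

From $\eta^{2\nu}\asymp\Gamma(w)w^2$ we get

$$
\eta\asymp\begin{cases}b^{d/(2\nu)},&\nu>1,\\ (b^d\log n)^{1/2},&\nu=1,\\ b^{d/2},&\nu<1.\end{cases}
$$

In each case $E=b^{2s}\eta^{-2m\theta}\asymp(nb^d)^{-1}=\gamma_n$. Since $s_1\ge s_*>0$, the other assumptions of Lemma 4 hold for large $n$, and the theorem follows. ∎

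**Proof of Theorem 4.** Write $\rho=\rho_n$ and put $b=(n\rho^{d\theta})^{-1/(2s+d)}$. Then $b^{2s}\rho^{d\theta}=(nb^d)^{-1}$ is the asserted rate. The assumption on $\rho$ gives $b\le1/\rho$. Together with $\theta<2/p<2s/d$, it also gives $\rho^{d\theta}\le n^{2s/d}$, and hence $nb^d\ge1$.

For the upper bound, take $\lambda=b^{2m}$ and $\kappa=\rho^d$ in Lemma 2. Since $q_X\ge h_X/\rho\gtrsim n^{-1/d}/\rho$, a ball of radius $\delta$ contains $\lesssim1+n\kappa\delta^d$ design points. Also $n\kappa\delta^d=nb^d\kappa^{\nu/m}\ge1$. Thus Lemma 2 applies, and with Lemma 1(b) it gives the upper bound.

For the lower bound, let $k$ be an integer in $(\nu,m-1/2)$. Its existence forces $d\ge2$ and $k\ge1$. Take $w=C\rho^{-d/(2m)}$, with $C$ so large that the design of Proposition 1 has mesh ratio at most $\rho$. Since $k>\nu$, we have $\eta\asymp w$ and $E\asymp b^{2s}\rho^{d\theta}$. Since $k<m$ and $\rho\to\infty$, we have $w\to0$ and $b^d\le\rho^{-d}=o(w^{2k})$. Lemma 4 now applies. ∎

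**Proof of Corollary 2.** Use the designs and the numbers $b=b_n$ from the proof of Theorem 3 with $p=2$. Since $s_1<s$, there is $\delta>0$ such that $t_n=n^{-s/(2s+d)+\delta}$ is $o(\gamma_n^{1/2})$. If $\lambda_n<b_n^{2m}$ infinitely often, (17) proves the claim for every $f$.

Otherwise, Proposition 1 shows that the bounded operators $f\mapsto(f-S_{\lambda_n}f)/t_n$, from $H^s(\Omega)$ to $L_2(\Omega)$, have unbounded norms. By the Banach–Steinhaus theorem,

$$
\limsup_n\|f-S_{\lambda_n}f\|_\Omega/t_n=\infty
$$

for all $f$ in a residual subset of $H^s(\Omega)$. The set $\bigcup_{s'>s}H^{s'}(\Omega)$ is contained in a countable union of compact subsets of $H^s(\Omega)$, so it is meagre. We may therefore choose such an $f$ outside it.

Finally, $\epsilon$ and $-\epsilon$ have the same law. Hence, for each $n$, $\|f-\hat f_{\lambda_n}\|_\Omega\ge\|f-S_{\lambda_n}f\|_\Omega$ with probability at least $1/2$. The error is therefore not $O_{\mathbb P}(t_n)$. ∎
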